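# Accuracy at the Top without the Contraction Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the margin bounds of Boyd, Cortes, Mohri and Radovanovic for accuracy at the top. The usual proof goes through the contraction lemma, which removes the loss from a Rademacher sum by induction, optimizing afresh at each sample point. We show that the induction is unnecessary. Because the margin loss is monotone, the hypothesis that maximizes the signed sum of losses already has, on average, a large enough signed sum of scores. The proof is self-contained and gives both the distribution-dependent and the empirical bound under the original assumptions, the latter with a slightly smaller confidence term.

## 1 Introduction

A scoring function used in search or recommendation is judged mainly by the items it ranks highest. Boyd, Cortes, Mohri and Radovanovic [4] measure this by counting the items that fall on the wrong side of the top $\tau$-quantile of the scores. Their main theorem bounds this error by an empirical margin loss and a Rademacher complexity, uniformly over hypotheses and thresholds. Guarantees for related criteria and other surrogate losses are given by [5, 7, 10].

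The proof in [4] follows the standard route to margin bounds [8, 3, 14]. It invokes the general Rademacher bound, which rests on symmetrization [6] and the bounded differences inequality [12], and then the contraction lemma of Ledoux and Talagrand [9]. The simplest proof of that lemma known to us is due to Meir and Zhang [13]. It is an induction over the sample, extended to vector-valued classes by [11]. The recent account [1] also proceeds by induction.

That induction, however, is designed for arbitrary Lipschitz losses, whereas the margin loss is also monotone. We use monotonicity to replace the contraction lemma by one observation: *raising the reward for a loss at a point cannot increase the optimal hypothesis's margin at that point.* Monotone dependence of a maximizer on a parameter is a classical idea in optimization and economics [15], but we have not seen it used in place of contraction. The other steps are compact versions of known arguments, and we claim no novelty for them. Lemma 2 is symmetrization, written as one conditional expectation. Concentrating a deviation and its empirical penalty together goes back at least to [2].

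Section 2 fixes the notation. Section 3 introduces an optimization problem (Section 3.1) and bounds its expected value from above (Section 3.2) and from below (Section 3.3). Section 4 deduces the theorem, and Section 5 compares the argument with the standard one.

## 2 Preliminaries

Let $D$ be a distribution over $\mathcal X\times\mathcal X$ with marginals $D_1$ and $D_2$. In a pair $(x,x')$, the item $x'$ is the preferred one, and the two items need not be independent. Let $S=((x_1,x_1'),\dots,(x_m,x_m'))$ be an i.i.d. sample from $D$, and write $S_1=(x_1,\dots,x_m)$ and $S_2=(x_1',\dots,x_m')$.

Throughout, $H$ is a nonempty set of functions $\mathcal X\to[-M,M]$, and $\sup_{h,t}$ ranges over $h\in H$ and $t\in[-M,M]$.¹ For $\rho>0$, the margin loss is
$$\Phi_\rho(u)=\min\big(1,\max(0,1-u/\rho)\big).$$
It satisfies $1_{u<0}\le\Phi_\rho(u)\le 1$. Since its slopes are $0$ and $-1/\rho$,
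$$\Phi_\rho \text{ is nonincreasing}\qquad\text{and}\qquad u\mapsto\Phi_\rho(u)+u/\rho \text{ is nondecreasing.}\tag{1}$$
The error and the empirical margin loss of $h$ at threshold $t$ are
$$R(h,t)=\frac12\mathop{\mathrm E}_{(x,x')\sim D}\big[1_{h(x)>t}+1_{h(x')<t}\big],\qquad \widehat R_\rho(h,t)=\frac1{2m}\sum_{i=1}^m\big[\Phi_\rho(t-h(x_i))+\Phi_\rho(h(x_i')-t)\big].$$

Let $\sigma$ be uniform on $\{-1,+1\}^m$. For $X=(x_1,\dots,x_m)$, the Rademacher complexities are
$$\widehat{\mathfrak R}_X(H)=\frac1m\mathop{\mathrm E}_\sigma\Big[\sup_{h\in H}\sum_{i=1}^m\sigma_ih(x_i)\Big],\qquad \mathfrak R^{D_j}_m(H)=\mathrm E\big[\widehat{\mathfrak R}_{S_j}(H)\big].$$
They are nonnegative and do not change when $H$ is replaced by $-H$.

We use one general tool, the bounded differences inequality [12], whose proof is recalled in Appendix A. Let $F$ be a function of $m$ independent variables that changes by at most $b/m$ when any one variable is changed. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
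$$F\le \mathrm E[F]+b\,\epsilon_\delta,\qquad\text{where }\ \epsilon_\delta=\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{2}$$

## 3 Signed margin losses

### 3.1 Problem formulation

Fix points $X=(x_1,\dots,x_m)$. We call a pair $(h,t)$ a *candidate* and $t-h(x_i)$ its *margin* at $x_i$. Given signs $\sigma$, we seek the candidate with the largest signed sum of losses. The normalized expected value of this problem is
$$V_H(X)=\frac1m\mathop{\mathrm E}_\sigma\Big[\sup_{h,t}\ \sum_{i=1}^m\sigma_i\,\Phi_\rho(t-h(x_i))\Big].\tag{3}$$

### 3.2 Analysis of the maximizer

**Lemma 1** *For every $X$,*
$$V_H(X)\le\frac1\rho\Big(\widehat{\mathfrak R}_X(H)+\frac M{\sqrt m}\Big).$$

*Proof.* Since $\sigma$ takes finitely many values, it suffices to prove the bound with the supremum in (3) restricted to an arbitrary finite list of candidates. Let the *winner* $(h_\sigma,t_\sigma)$ be the first maximizer in the list, and let $u_i=t_\sigma-h_\sigma(x_i)$ be its margin at $x_i$.

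Switching $\sigma_i$ from $-1$ to $+1$ adds to each candidate's objective twice its loss at $x_i$. A candidate with a larger margin there than the current winner gains no more than the winner does, so it cannot take the winner's place. Thus $u_i$ is nonincreasing in $\sigma_i$. By (1), so is $\Phi_\rho(u_i)+u_i/\rho$, and averaging over $\sigma_i$ first gives
$$\mathrm E\big[\sigma_i\big(\Phi_\rho(u_i)+u_i/\rho\big)\big]\le0 .\tag{4}$$
Summing over $i$, and using $|t_\sigma|\le M$ and $\mathrm E|\sum_i\sigma_i|\le(\mathrm E(\sum_i\sigma_i)^2)^{1/2}=\sqrt m$, we obtain
$$\mathrm E\Big[\sum_{i}\sigma_i\Phi_\rho(u_i)\Big]\le\frac1\rho\,\mathrm E\Big[\sum_i\sigma_ih_\sigma(x_i)-t_\sigma\sum_i\sigma_i\Big]\le\frac1\rho\Big(m\,\widehat{\mathfrak R}_X(H)+M\sqrt m\Big).\qquad\square$$

### 3.3 Relation to generalization

**Lemma 2** *Let $P$ be a distribution over $\mathcal X$, let $X\sim P^m$, and write $g_{h,t}(x)=\Phi_\rho(t-h(x))$. Then*
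$$\mathrm E\Big[\sup_{h,t}\frac1{2m}\sum_{i=1}^m\big(\mathrm E_P[g_{h,t}]-g_{h,t}(x_i)\big)\Big]\le \mathrm E\big[V_H(X)\big].$$

*Proof.* Draw $\sigma$ independently of $X$. Let $w_i=x_i$ if $\sigma_i=-1$, and let $w_i$ be a fresh draw from $P$ otherwise. Given any value of $\sigma$, the sample $W=(w_1,\dots,w_m)$ has law $P^m$, so $W$ is independent of $\sigma$. By construction,
$$\tfrac12\big(\mathrm E_P[g_{h,t}]-g_{h,t}(x_i)\big)=\mathrm E\big[\sigma_i\,g_{h,t}(w_i)\mid X\big].$$
A supremum of expectations is at most the expectation of the supremum. Hence the left-hand side of the lemma is at most $\frac1m\mathrm E\big[\sup_{h,t}\sum_i\sigma_ig_{h,t}(w_i)\big]=\mathrm E[V_H(W)]=\mathrm E[V_H(X)]$. $\square$

## 4 Theoretical guarantees

The following is Theorem 1 of [4], with $\log(1/\delta)$ in place of $\log(2/\delta)$ in the second inequality.²

**Theorem 1** *Let $H$ be a set of functions with values in $[-M,M]$, and let $\rho>0$ and $\delta\in(0,1)$. Each of the following inequalities holds, with probability at least $1-\delta$ over $S$, for all $h\in H$ and all $t\in[-M,M]$:*
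$$R(h,t)\le\widehat R_\rho(h,t)+\frac1\rho\Big(\mathfrak R_m^{D_1}(H)+\mathfrak R_m^{D_2}(H)+\frac{2M}{\sqrt m}\Big)+\sqrt{\frac{\log(1/\delta)}{2m}},$$
$$R(h,t)\le\widehat R_\rho(h,t)+\frac1\rho\Big(\widehat{\mathfrak R}_{S_1}(H)+\widehat{\mathfrak R}_{S_2}(H)+\frac{2M}{\sqrt m}\Big)+3\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*Proof.* Define
$$\Delta=\sup_{h,t}\big[R(h,t)-\widehat R_\rho(h,t)\big],\quad V=V_H(S_1)+V_{-H}(S_2),\quad C=\frac1\rho\Big(\widehat{\mathfrak R}_{S_1}(H)+\widehat{\mathfrak R}_{S_2}(H)+\frac{2M}{\sqrt m}\Big).$$
Lemma 1 gives $V\le C$. Next, bound the indicators in $R$ using $1_{u<0}\le\Phi_\rho(u)$, and note that $h(x')-t$ is the margin of $(-h,-t)$ at $x'$. This shows that $\Delta$ is at most the sum of the suprema in Lemma 2 for $(H,D_1,S_1)$ and $(-H,D_2,S_2)$. Therefore $\mathrm E[\Delta]\le\mathrm E[V]$.

Since $\Phi_\rho$ takes values in $[0,1]$, replacing one pair of $S$ changes $\Delta$ by at most $1/m$ and $V$ by at most $2/m$. Applying (2) to $\Delta$ and to $\Delta-V$ gives, each with probability at least $1-\delta$,
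$$\Delta\le\mathrm E[\Delta]+\epsilon_\delta\le\mathrm E[C]+\epsilon_\delta,\qquad\qquad \Delta\le V+\mathrm E[\Delta-V]+3\epsilon_\delta\le C+3\epsilon_\delta .\qquad\square$$

The quantile level plays no role in the theorem and enters only through the choice of threshold. Any threshold is allowed, because $R(h,t)=\frac12\le\widehat R_\rho(h,t)$ whenever $|t|>M$. This gives the guarantee for accuracy at the top.

**Corollary 1 (Margin bounds at the top quantile)** *Fix $\tau\in[0,1]$. Let $q_h$ be the top $\tau$-quantile of $h$ under $\frac12(D_1+D_2)$, and let $R(h)=R(h,q_h)$. With $C$ as above, each of the following holds, with probability at least $1-\delta$, for all $h\in H$:*
$$R(h)\le\widehat R_\rho(h,q_h)+\mathrm E[C]+\epsilon_\delta,\qquad\qquad R(h)\le\widehat R_\rho(h,q_h)+C+3\epsilon_\delta .$$

## 5 Comparison with the standard proof

Both proofs use bounded differences and a form of symmetrization. The main difference is how the loss is removed.

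The method of [13, 11] passes through $m+1$ optimization problems, in which the loss has been removed from $0,1,\dots,m$ coordinates. Each step writes the average over one sign as a supremum over pairs of hypotheses and applies the Lipschitz condition. It then exchanges the two hypotheses if necessary to remove an absolute value, and separates the supremum again. The maximizers may change at every step, which is why the steps are chained by induction.

Lemma 1 uses one optimization problem and keeps its maximizer throughout. There are no intermediate objectives, no supremum over pairs and no exchange. The $m$ inequalities (4) concern the same winner and are simply added.

This shortcut depends on monotonicity and is not a rewording of the general argument. For example, take the Lipschitz loss $u\mapsto|u|$, $m=2$, and the margin vectors $\{0,1\}\times\{0,-1\}$. The winner has $\mathrm E\sum_i\sigma_i|u_i|=1$ but $\mathrm E\sum_i\sigma_iu_i=0$, so for a general loss the maximizer cannot be kept.

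## 6 Conclusion

We proved the margin bounds for accuracy at the top, with no loss in the constants, by replacing the contraction lemma with the monotonicity of a maximizer. Inequality (4) uses only property (1). It therefore applies equally to other monotone Lipschitz losses, such as the hinge and logistic losses.

## Footnotes

¹ As is implicit in [4], the functions and suprema involved are assumed measurable. This holds, for example, when $H$ is a countable set of measurable functions.

² As usual for such bounds [14], the two inequalities are separate probability statements. The wording in [4] could also be read as asking for a single event on which both hold. Appendix B proves that version too, with the constants of [4].

## References

[1] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[2] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 2002.

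[3] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

[4] S. Boyd, C. Cortes, M. Mohri, and A. Radovanovic. Accuracy at the top. In *NIPS*, 2012.

[5] S. Clémençon and N. Vayatis. Ranking the best instances. *Journal of Machine Learning Research*, 8, 2007.

[6] E. Giné and J. Zinn. Some limit theorems for empirical processes. *Annals of Probability*, 12, 1984.

[7] P. Kar, H. Narasimhan, and P. Jain. Surrogate functions for maximizing precision at the top. arXiv:1505.06813, 2015.

[8] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] A. Mackey, X. Luo, and E. Eban. Constrained classification and ranking via quantiles. arXiv:1803.00067, 2018.

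[11] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

[13] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

[14] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.

[15] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

## A Bounded differences

We recall the standard proof of (2). Let $Y$ be a centered variable with values in an interval of length $c$. The function $\lambda\mapsto\log\mathrm E[e^{\lambda Y}]$ and its derivative vanish at $0$. Its second derivative is the variance of $Y$ under an exponentially tilted law, and so is at most $c^2/4$. Thus $\mathrm E[e^{\lambda Y}]\le e^{\lambda^2c^2/8}$, which is Hoeffding's lemma.

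Write $F-\mathrm E[F]=\sum_iY_i$, where $Y_i=\mathrm E[F\mid z_1,\dots,z_i]-\mathrm E[F\mid z_1,\dots,z_{i-1}]$ and $z_1,\dots,z_m$ are the independent variables. Given $z_1,\dots,z_{i-1}$, the variable $Y_i$ is centered and lies in an interval of length $b/m$. Successive conditioning gives $\mathrm E[e^{\lambda(F-\mathrm E[F])}]\le e^{\lambda^2b^2/(8m)}$. Markov's inequality with $\lambda=4m\epsilon_\delta/b$ then yields
$$\Pr\big[F-\mathrm E[F]>b\,\epsilon_\delta\big]\le e^{-2m\epsilon_\delta^2}=\delta .$$

## B Both bounds on one event

This appendix is not needed for Theorem 1. We show that, with probability at least $1-\delta$, both $\Delta\le\mathrm E[C]+\epsilon_\delta$ and $\Delta\le C+3\epsilon_{\delta/2}$ hold. Put $r=M/\rho$. We sharpen three estimates used above.

First, $\Phi_\rho(t-h(x))\ge1-(M+t)/\rho$ and $\Phi_\rho(h(x')-t)\ge1-(M-t)/\rho$, so the average of the two losses lies in $[1-r,1]$. Hence (2) applies to $\Delta$ with $b=\min(1,r)$. It also follows that $\Delta\le r$, which settles the case $m=1$.

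Second, let $m\ge2$ and $k=\lfloor m/2\rfloor$. The classical formula $\mathrm E|\sum_i\sigma_i|=m\binom{2k}k4^{-k}$ and the elementary bound $\binom{2k}k4^{-k}\le(3k+1)^{-1/2}$ give $\mathrm E|\sum_i\sigma_i|\le\frac{\sqrt3}2\sqrt m$. Using this in Lemma 1, together with $2-\sqrt3>\frac14$, we get
$$V+\frac r{4\sqrt m}\le C.\tag{5}$$

Third, deleting the $i$th term of the sum in (3) lowers $mV_H(X)$ by an amount in $[0,\frac12]$. The lower bound is Jensen's inequality in $\sigma_i$, and the upper bound holds because that term is at most $1_{\sigma_i=1}$. Replacing one pair of $S$ therefore changes $V$ by at most $1/m$.

Now apply (2) to $\Delta$ with failure probability $15\delta/16$, and to $-V$ with failure probability $(\delta/2)^4\le\delta/16$. Since $\log\frac{16}{15}\le\frac1{15}$, with probability at least $1-\delta$ we have both
$$\Delta\le\mathrm E[V]+\epsilon_\delta+\frac r{\sqrt{30m}}\qquad\text{and}\qquad \mathrm E[V]\le V+2\epsilon_{\delta/2}.$$
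As $\sqrt{30}>4$, the first of these and the expectation of (5) give $\Delta\le\mathrm E[C]+\epsilon_\delta$. The two together with (5) give $\Delta\le C+3\epsilon_{\delta/2}$. $\square$
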